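\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Reals{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\F{\mathfrak{F}}
\newcommand\Fc{\mathfrak{F}^{\circ}}
\newcommand\R{\mathfrak{R}}
\newcommand\run{\operatorname{run}}
\newcommand\net{\operatorname{net}}
\newcommand\dist{\operatorname{dist}}

\title{Functional Equivalence Classes of Residual\\
Hyperbolic Tangent Networks:\\
Structure and Universality at Depth Three}
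\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The parameters of a neural network that compute a given function form a
\emph{functional equivalence class}. With one hidden layer of hyperbolic
tangent units, one spare unit makes this class path-connected. If half of the
units are spare, any two of its points are joined by seven linear segments.
One might expect spare units to have the same effect in deep networks.

We show that in residual networks they do not. We study hyperbolic tangent
blocks without normalisation, with the whole residual stream as input and
output. For every depth, width and function, the class deformation retracts
onto an explicit finite union of affine subspaces. At large width its
components are those of a width-independent space of \emph{runs}, which record
when each feature is written to the stream. For almost every network with at
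least two blocks of $p$ units in dimension $n$, the class at the same depth and
width $h>p$ is connected if and only if $\min(n,h)<2p$. With two blocks, every
component of the run space is contractible. With three blocks and unrestricted
dimension, the run space can have the homotopy type of any finite simplicial
complex, a connected class can have exponential diameter at all large widths,
and deciding whether two equivalent parameters are connected is
PSPACE-complete. Deciding whether four blocks can be losslessly compressed to
three is NP-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Parameters that compute the same function have the same loss on every data set.
The shape of a functional equivalence class is therefore built into every loss
landscape of the architecture. When a student network is trained to imitate a
teacher that it can represent, the teacher's class is the set of perfect
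solutions.

For one hidden layer of hyperbolic tangent units, these classes are well
understood. \citet{Sussmann1992} described them when no unit is redundant.
\citet{FR2023a} described them for all parameters, and proved that redundancy
produces connectivity: one spare unit connects the class, and a majority of
spare units joins any two of its points by seven linear segments. This agrees
with a common account of mode connectivity, in which a wide network uses its
spare units as storage while moving from one solution to another.

\citet{FR2023a} anticipated that interactions between layers would give further
redundancies in deeper architectures, and asked for them to be catalogued.
Residual networks \citep{He+2016} are a natural place to look, because all of
their blocks read from and write to one stream. A function can be written to the
stream in one block, used in the next, and later recomputed and erased. Two
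parameters can then compute the same thing according to different timetables.

In this paper, we account for all such redundancies in residual hyperbolic
tangent networks that have no normalisation and whose input and output are the
whole stream. The timetables turn out to carry topology that no number of spare
units removes. Our contributions are as follows.
\begin{enumerate}
\item In Section~\ref{sec:canon}, we give an algorithm that reduces any
parameter to a \emph{circuit} of $r$ features. Two parameters, of any depths and
widths, are functionally equivalent exactly when their circuits agree.

\item In Section~\ref{sec:class}, we show that every functional equivalence
class deformation retracts onto an explicit finite union of affine subspaces
(Theorem~\ref{thm:class}). At widths above $r$, its components are those of a
\emph{run space} that depends only on the circuit and the depth
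(Theorem~\ref{thm:compare}).

\item We determine when a typical class is connected
(Theorem~\ref{thm:generic}). Take almost any network with $L\ge2$ blocks of $p$
units in dimension $n$. Its class at depth $L$ and width $h>p$ is connected if
and only if $\min(n,h)<2p$. Thus adding units can disconnect a connected class.

\item We find a sharp threshold in depth. With two blocks, the components of the
run space are contractible and have diameter at most $2r+1$
(Theorem~\ref{thm:two}). With three blocks and unrestricted dimension, the run
space can have any finite homotopy type, a connected class can have diameter
$2^{\Omega(r)}$ at every width above $r$, and connectivity is PSPACE-complete.
Lossless compression from four blocks to three is NP-complete
(Theorem~\ref{thm:three}).
\end{enumerate}
In Section~\ref{sec:discussion}, we discuss what these results say about loss
landscapes, and where they stop.

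\section{Related Work}
\label{sec:related}

\citet{Fefferman1994} extended Sussmann's theorem to generic deep networks.
\citet{VB2021} removed the genericity assumptions and allowed arbitrary acyclic
graphs. A residual network can be unrolled into such a graph, and the linear
independence behind our circuit (Lemma~\ref{lem:indep}) is essentially their
theorem. We include a short proof by a different route. Unrolling forgets which
block each unit occupies and how its connections factor through the stream.
These are the choices that we study, and Sections~\ref{sec:class}
and~\ref{sec:connectivity} are, to our knowledge, new.

Recent work describes functional equivalence for shallow and three-layer ReLU
networks \citep{Ramakrishnan2026,Gegenfurtner+2026} and for attention layers
\citep{Tran+2026}. \citet{Konda2026} proves identifiability for normalised
residual decoders, under assumptions that exclude merged heads, repeated gates
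and dead units. We treat a simpler residual architecture, but at every
parameter, and we ask about the topology of the class.

\citet{FA2000} studied ways to add a unit without changing the function.
\citet{Simsek+2021} showed that in plain feed-forward networks one extra unit
per layer connects the parameters so obtained. \citet{Kuditipudi+2019} joined
dropout-stable solutions by low-loss paths. They also gave, for each width, a
finite data set on which an overparameterised ReLU network has disconnected
minima. In our examples, one function serves for all large widths, and
equivalence is required on all inputs. For one hidden layer, exact compression
is easy, although detecting proximity to a compressible parameter is NP-complete
\citep{FR2023b}.

We borrow several ideas. Describing a residual network by the products of its
reading and writing vectors follows \citet{Elhage+2021}. Our runs resemble the
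reversible pebble games of \citet{Bennett1989}. Our encoding of clauses is in
the spirit of the constraint logic of \citet{HD2005}, and our example of large
diameter is the classical Chinese rings puzzle.

\section{Preliminaries}
\label{sec:prelims}

Fix a dimension $n\ge1$. A residual network with $L\ge1$ blocks of $h\ge1$ units
maps $x\in\Reals^n$ to $f_w(x)=x_L$, where
\[
x_0=x,\qquad
x_l=x_{l-1}+d_l+\sum_{i=1}^h a_{li}\tanh(b_{li}\cdot x_{l-1}+c_{li}).
\]
Here $a_{li},b_{li},d_l\in\Reals^n$ and $c_{li}\in\Reals$. These make up the
parameter $w$, and $\W_{L,h}$ denotes the parameter space. We call $x_l$ the
\emph{stream}. The single-hidden-layer network that block $l$ adds to the stream
is its \emph{branch}.

A unit $u=(l,i)$ \emph{computes} the function
$x\mapsto\tanh(b_u\cdot x_{l-1}(x)+c_u)$ of the network's input. The unit is
\emph{live} if $a_u\neq0$, \emph{constant} if $b_u=0$, and \emph{blank} if
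$a_u,b_u,c_u$ all vanish. Adding blank units embeds $\W_{L,h}$ in $\W_{L,h+1}$.
The \emph{functional equivalence class} of a function $f$ is
\[
\F_{L,h}[f]=\{w\in\W_{L,h}\mid f_w=f\}.
\]

By a \emph{component} we mean a path component. For points of a subset $Y$ of a
real vector space, $\dist_Y$ is the least number of linear segments in a
polygonal path joining them within $Y$. The \emph{diameter} of $Y$ is the
supremum of these distances. In a finite union of affine subspaces, two points
of one component are at finite distance.

In statements about algorithms, a \emph{rational parameter} has rational
entries, is written out in full, and has no live constant unit. The last
condition avoids comparisons between transcendental numbers.

We use the following known results.
\begin{enumerate}[label=(\Alph*)]
\item\label{fact:sussmann}
If $\ell_1,\dots,\ell_N$ are non-constant affine functions, no two equal or
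opposite, then $1,\tanh\ell_1,\dots,\tanh\ell_N$ are linearly independent
\citep[Lemma~3.1]{Sussmann1992}.

\item\label{fact:ax}
If analytic functions $y_1,\dots,y_N$ on $\Reals^n$ are linearly independent
over $\mathbb Q$ modulo constants, then
$\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at
least $N$ plus the generic rank of the Jacobian of $y$
\citep[Theorem~3]{Ax1971}.

\item\label{fact:shallow}
Suppose two single-hidden-layer hyperbolic tangent networks with $h$ units
compute the same function, and that $r$ units suffice to compute it. Their
distance within their class is finite if $h>r$, and at most $7$ if $h\ge2r$.
This holds in all input and output dimensions
\citep[Theorems~6.1 and~6.3, Appendix~A]{FR2023a}.

\item\label{fact:topology}
Finitely many closed semianalytic subsets of a Euclidean space are subcomplexes
of a common locally finite triangulation \citep{Lojasiewicz1964}. A finite union
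of subcomplexes whose non-empty intersections are all contractible is homotopy
equivalent to its nerve \citep[Theorem~10.6]{Bjorner1995}.

\item\label{fact:pspace}
Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to
decide whether one can be turned into the other by single-bit flips through
satisfying assignments \citep{Gopalan+2009}.
\end{enumerate}

\section{Circuit Canonicalisation}
\label{sec:canon}

Two units in different blocks can compute the same function while having
different weights. We therefore compare units by what they compute.

\begin{definition}[Feature]
A \emph{feature} of stage $t\ge1$ is a function
\begin{equation}\label{eq:feature}
g(x)=\tanh\Bigl(\beta\cdot x+\gamma+\sum_j\mu_j\,g_j(x)\Bigr),
\end{equation}
where the sum is finite and possibly empty, the $g_j$ are features of stages
below $t$, and $\beta$ is a nonzero vector whose first nonzero coordinate is
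positive.
\end{definition}

\begin{lemma}[cf.\ \citealp{VB2021}]\label{lem:indep}
Distinct features, the constant $1$ and the coordinates of $x$ are linearly
independent.
\end{lemma}

\begin{proof}
Features are bounded, so a linear relation cannot involve $x$. Let
$g_j=\tanh z_j$, for $j=1,\dots,N$, be distinct features. Enlarge the list so
that each has an expression \eqref{eq:feature} in terms of the others. Each
$z_j$ differs by a bounded function from a linear form whose first nonzero
coefficient is positive. So the $z_j$ are non-constant, and no two are equal or
opposite.

Renumber so that $z=(z_1,\dots,z_p)$ is a basis of their rational span modulo
constants. Then $z_j=\ell_j(z)$ for affine functions $\ell_j$ with rational
linear parts. These are also non-constant, and no two are equal or opposite.

For all but countably many $\theta\in\Reals$, the functions $z_1,\dots,z_p$ and
$\theta x^{(1)},\dots,\theta x^{(n)}$ are rationally independent modulo
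constants, where $x^{(i)}$ is the $i$th coordinate. Apply \ref{fact:ax} to them
and discard the $n$ functions $e^{\theta x^{(i)}}$. This shows that
$\mathbb C(x,z,e^z)$ has transcendence degree at least $n+p$. Every $g_j$ is
algebraic over $\mathbb C(e^z)$, so every $z_j$ is algebraic over
$\mathbb C(x,e^z)$. Hence $e^{z_1},\dots,e^{z_p}$ are algebraically independent.

Suppose that $\lambda_0+\sum_j\lambda_jg_j=0$. For a suitable integer $q$, the
function $\lambda_0+\sum_j\lambda_j\tanh\ell_j(\zeta)$ is rational in
$e^{\zeta_1/q},\dots,e^{\zeta_p/q}$. It vanishes at $\zeta=z(x)$, so by algebraic
independence it vanishes identically. By \ref{fact:sussmann}, every $\lambda_j$
is zero.
\end{proof}

The coefficients $(\beta,\gamma,\mu)$ in \eqref{eq:feature} are thus determined
by $g$. We call them its \emph{signature}, and we call the $g_j$ with
$\mu_j\ne0$ its \emph{parents}. Parents occur at earlier stages, so the parent
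relation is acyclic.

By induction on $l$, every stream has a unique expansion
\begin{equation}\label{eq:stream}
x_l=x+o_l+\sum_g A^l_g\,g,\qquad o_l,A_g^l\in\Reals^n.
\end{equation}
Indeed, let $u$ be a non-constant unit of block $l$, and let $\sigma$ be the sign
of the first nonzero coordinate of $b_u$. Then $u$ computes $\sigma$ times the
feature with signature
\begin{equation}\label{eq:signature}
\sigma\cdot\bigl(b_u,\ c_u+b_u\cdot o_{l-1},\ (b_u\cdot A^{l-1}_g)_g\bigr).
\end{equation}

\begin{definition}[Circuit]
Let $f$ have an expansion of the form \eqref{eq:stream}. Its \emph{circuit}
consists of the features $g_1,\dots,g_r$ that have nonzero coefficient in $f$ or
are ancestors of such features, together with the coefficients in
\[
f(x)=x+\delta+\sum_{k=1}^r\alpha_kg_k(x),\qquad
g_k(x)=\tanh\Bigl(\beta_k\cdot x+\gamma_k+\sum_{j=1}^r\mu_{kj}g_j(x)\Bigr).
\]
\end{definition}

When $f$ is computed by one block, $r$ is the least number of units needed to
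compute its branch.

\begin{algorithm}[Circuit canonicalisation]\label{algo:canon}
Given $w\in\W_{L,h}$, start with an empty table of features and with $o=0$.
\begin{enumerate}[label=Stage \arabic*.,leftmargin=*]
\item For each block $l$ in turn, first compute the sign $\sigma$ and the
signature \eqref{eq:signature} of each non-constant unit $u$, reading absent
coefficients as zero. Then, for each such unit, add $\sigma a_u$ to the vector
$A_g$ of the table entry with that signature, creating the entry with $A_g=0$ if
necessary. Add $d_l$ to $o$, and add $a_u\tanh c_u$ to $o$ for each constant unit
$u$ of the block.
\item Delete each entry that has $A_g=0$ and no descendant with nonzero vector.
\item Repeatedly list the entry with lexicographically least signature among
those whose parents are already listed, ordering the coefficients $\mu$ by the
list so far. Return the signatures, the vectors $A_g$, and $o$.
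\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:canon}
Algorithm~\ref{algo:canon} returns the circuit of $f_w$. Two parameters in
dimension $n$, of any depths and widths, are functionally equivalent if and only
if it returns the same output for both. On rational parameters it takes
polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:indep}, two features are equal exactly when their signatures
are. So Stage~1 maintains the expansion \eqref{eq:stream}, and Stage~2 leaves the
circuit. The order in Stage~3 depends only on the circuit. The circuit and the
function determine each other. For a rational parameter, every number computed
is a sum of polynomially many terms, each a signed product of at most two
entries of $w$.
\end{proof}

\section{Full Functional Equivalence Class}
\label{sec:class}

Fix a function $f$ with a circuit of $r$ features, and write
$\F=\F_{L,h}[f]$. The circuit says which features must be computed. It does not
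say when, or how often. The next definition records these choices.

\begin{definition}[Run]
A \emph{state} is a tuple $A=(A_1,\dots,A_r)$ of vectors in $\Reals^n$, called
its \emph{columns}. Feature $k$ is \emph{available} in $A$ if
\[
\beta_k\cdot A_j=\mu_{kj}\qquad\text{for all }j=1,\dots,r.
\]
A \emph{run} of length $L$ is a sequence of states
$0=A^0,A^1,\dots,A^L=\alpha$ such that $A^l_k\ne A^{l-1}_k$ only if $k$ is
available in $A^{l-1}$. When $A^l_k\ne A^{l-1}_k$, we say that $k$ \emph{fires}
in step $l$. The \emph{run space} $\R=\R_L[f]$ is the set of all such runs.
\end{definition}

For each pair $(l,k)$, a run satisfies one of two systems of affine equations.
So $\R$ is a union of at most $2^{rL}$ affine subspaces. It does not depend on
the width. Note also that $\mu_{kk}=0$, so once $\beta_k\cdot A_k\neq0$, feature
$k$ can never fire again.

For $w\in\F$, let $\run(w)$ list the coefficients of $g_1,\dots,g_r$ in the
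streams \eqref{eq:stream}. This is a run. Indeed, if the coefficient of $g_k$
changes in block $l$, then some unit of that block computes $\pm g_k$, and
\eqref{eq:signature} shows that $k$ is available.

\begin{example}
Let $n=2$, $g_1(\xi,\eta)=\tanh\xi$ and $g_2(\xi,\eta)=\tanh(\eta+g_1)$. Let $f$
add $(g_1,\,g_1+g_2)$ to its input. One network adds $(g_1,g_1)$ in its first
block and $(0,g_2)$ in its second. Another adds $(0,g_1)$ and then $(g_1,g_2)$.
In any run, $\beta_1\cdot A^1_1$ is $0$ or $1$, because $g_1$ is unavailable
after any part of it has been written to the first coordinate. So these two
networks have runs in different components. By Theorem~\ref{thm:compare} below,
they are not connected at any width.
\end{example}

Call $w\in\F$ \emph{clean} if every live unit computes one of
$\pm g_1,\dots,\pm g_r$. The clean parameters form a set $\Fc$, which we describe
by recording what each unit computes.

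\begin{definition}[Trace]
A \emph{trace} is a partial map $\tau$ from the units to
$\{-1,+1\}\times\{1,\dots,r\}$. Given $w\in\W_{L,h}$, put $o_l=d_1+\dots+d_l$,
and let $A^l_k$ be the sum of $\sigma a_u$ over the units of blocks $1,\dots,l$
with $\tau(u)=(\sigma,k)$. Let $C_\tau$ be the set of $w$ such that:
\begin{enumerate}[label=(\roman*)]
\item $a_u=0$ whenever $\tau(u)$ is undefined;
\item whenever $u$ is in block $l$ and $\tau(u)=(\sigma,k)$, we have
$\sigma b_u=\beta_k$ and $\sigma c_u+\beta_k\cdot o_{l-1}=\gamma_k$, and $k$ is
available in $A^{l-1}$;
\item $A^L=\alpha$ and $o_L=\delta$.
\end{enumerate}
\end{definition}

All of these conditions are affine equations in $w$.

\begin{theorem}\label{thm:class}
For every $L$, $h$ and $f$ as above:
\begin{enumerate}[label=(\roman*)]
\item $\Fc$ is the union of the affine subspaces $C_\tau$, and $\run$ is
continuous on $\Fc$;
\item $\F$ is non-empty if and only if some run of length $L$ fires at most $h$
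features in each step;
\item each $w\in\F$ is at distance at most $L+1$ from a clean parameter with the
same run;
\item $\F$ deformation retracts onto $\Fc$.
\end{enumerate}
\end{theorem}

The difficulty is that a parameter can write features outside the circuit and
erase them later. As the parameter moves, such a feature can converge to some
$g_k$. So $\run$ need not be continuous on $\F$, and we cannot simply delete the
extra features. We handle this one stratum at a time.

The \emph{pattern} of $w\in\F$ is its set $I$ of live units, together with the
list of those statements of the following kinds that are true for $u,v\in I$:
\[
b_u=0;\qquad u\text{ computes }\pm\text{ the function that }v\text{ computes};
\qquad u\text{ computes }\pm g_k.
\]
Each choice of sign counts as a separate statement. A \emph{stratum} is the set
of parameters in $\F$ with a given pattern. Equality of two of these functions
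is the vanishing of an analytic function of $w$, namely their squared difference
integrated over the unit cube. The same applies to $f_w=f$. So $\F$ is closed,
and it has finitely many strata, all semianalytic.

To \emph{erase} a set of units, we multiply their outgoing weights by $t$ as $t$
decreases from $1$ to $0$. When erasing the constant units of a stratum, we also
add $(1-t)a_u\tanh c_u$ to the output bias of the block of each such unit $u$.
Either operation traces a linear segment.

\begin{lemma}\label{lem:clean}
Let $\Sigma$ be a stratum with live set $I$. Let $I_0\subseteq I$ consist of the
units that compute one of $\pm g_1,\dots,\pm g_r$ on $\Sigma$. Then
$I\setminus I_0$ has a partition into non-empty groups $J_1,\dots,J_q$, at most
$L$ of them non-constant and at most one constant, with the following property.
Starting at any $w$ in the closure $\overline\Sigma$, erasing the groups in order
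stays in $\F$. While $J_i$ is erased, each unit of
$I\setminus(J_1\cup\dots\cup J_{i-1})$ keeps the function that it computed
at~$w$.
\end{lemma}

\begin{proof}
First let $w\in\Sigma$. The live constant units, if any, form the first group.
Erasing them changes no stream.

Each remaining unit of $I\setminus I_0$ computes, up to sign, a feature outside
the circuit. Call these features \emph{extra}. The \emph{birth} of an extra
feature is the first block in which a live unit computes it up to sign. Group
the units by the birth of their feature, latest first. These groups depend only
on the pattern.

Let $g$ be an extra feature of latest birth. We claim that $g$ is not a parent of
any feature $g'$ computed, up to sign, by a live unit. Otherwise $g'$ is extra
too, because the circuit contains the parents of its features. By
\eqref{eq:signature}, $g$ has nonzero coefficient in the stream read by the first
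live unit computing $\pm g'$. So $g'$ is born after $g$, a contradiction.

Hence $b_u\cdot A_g^{l-1}=0$ for each live unit $u$ of each block $l$. Also
$A^L_g=0$, since $g$ is not in the circuit. Now erase the group of latest birth.
By induction over the blocks, this multiplies $A^l_g$ by $t$ for each feature $g$
of the group, and changes neither the other coefficients nor the function of any
live unit. The output is unchanged. Repeat with the next group.

The paths depend continuously on $w$, and the asserted properties are closed
conditions. So they hold on $\overline\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) If $w\in C_\tau$, induction over the blocks shows that each unit with
$\tau(u)=(\sigma,k)$ computes $\sigma g_k$, and that
$x_l=x+o_l+\sum_kA^l_kg_k$. So $w\in\Fc$. Conversely, let $w$ be clean and let
$\tau$ record what its live units compute. Then $w\in C_\tau$ by
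\eqref{eq:signature}. The map $\run$ is affine on each of the finitely many
closed sets $C_\tau$, so it is continuous on their union.

(ii) In $\run(w)$, each feature that fires needs its own unit in that block.
Conversely, given a run, give each feature $k$ that fires in step $l$ a unit
$(A^l_k-A^{l-1}_k,\beta_k,\gamma_k)$ in block $l$. Leave the other units blank,
and set $d_L=\delta$ and the other output biases to zero.

(iii) Apply Lemma~\ref{lem:clean} to the stratum of $w$.

(iv) Order the strata by increasing $|I|$ and, for equal $|I|$, by decreasing
number of true statements. A limit of points of a stratum $\Sigma$ has a smaller
live set, or has the same live set and satisfies all of the statements of
$\Sigma$. So $\overline\Sigma\setminus\Sigma$ lies in earlier strata.

The set $\Fc$ is a closed union of strata. Add the other strata to it one at a
time, in this order. Let $Y$ be the closed set reached just before $\Sigma$ is
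added. It suffices to deformation retract $Y\cup\Sigma$ onto $Y$.

Let $H(w,t)$, for $w\in\overline\Sigma$, be the erasure of $J_1$. For $t>0$ it
preserves the pattern of $w$, by Lemma~\ref{lem:clean}. At $t=0$ it has fewer
than $|I|$ live units, so it lies in $Y$. Put $B=\overline\Sigma\cap Y$. Then $H$
takes values in $Y\cup\Sigma$, is the identity at $t=1$, and maps
\[
D=(\overline\Sigma\times\{0\})\cup(B\times[0,1])
\]
into $Y$. By \ref{fact:topology}, $(\overline\Sigma,B)$ is a simplicial pair. So
there is a deformation retraction $G_s$ of $\overline\Sigma\times[0,1]$ onto $D$
that fixes $D$. The homotopy $w\mapsto H(G_s(w,1))$ moves $\overline\Sigma$ into
$Y$ and fixes $B$. Extend it by the identity on~$Y$.
\end{proof}

\section{Path Connectivity}
\label{sec:connectivity}

We first reduce questions about the class to questions about the run space
(Theorem~\ref{thm:compare}). We then treat typical functions
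(Theorem~\ref{thm:generic}), two blocks (Theorem~\ref{thm:two}), and three blocks
(Theorem~\ref{thm:three}).

For $h\ge r$, define an affine map $\net:\R\to\Fc$ as follows. Unit $k\le r$ of
block $l$ is $(A^l_k-A^{l-1}_k,\beta_k,\gamma_k)$, the other units are blank, and
$(d_1,\dots,d_L)=(0,\dots,0,\delta)$. A feature that is unavailable has zero
outgoing weight, so $\net(A)$ is clean and $\run(\net(A))=A$.

\begin{theorem}\label{thm:compare}
Let $w,w'\in\F$ have runs $A,A'$.
\begin{enumerate}[label=(\roman*)]
\item If $w$ and $w'$ lie in one component, then $\dist_\F(w,w')$ is finite and
\[
\dist_\R(A,A')\le(2L+1)\dist_\F(w,w').
\]
\item If $A=A'$ and this run fires fewer than $h$ features in each step, then $w$
and $w'$ lie in one component.
\item If $h>r$, then $\run$ induces a bijection between the components of $\F$
and those of $\R$. If $h\ge2r$, then $\dist_\F(w,w')\le\dist_\R(A,A')+2L+18$.
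\item If $h\ge r$, there is a continuous map $\rho:\F\to\R$ such that
$\rho\circ\net$ is the identity and the inclusion
$\F_{L,h}[f]\to\F_{L,h+r}[f]$ is homotopic to $\net\circ\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Finiteness follows from parts (i), (iii) and (iv) of
Theorem~\ref{thm:class}. For the inequality, consider one segment $w_s$,
$0\le s\le1$, in $\F$. By analyticity, each equation $a_u=0$ and each statement
in a pattern holds for all $s$ or for finitely many. So the segment lies in
$\overline\Sigma$ for a single stratum $\Sigma$. Let $\bar w_s$ be the result of
applying Lemma~\ref{lem:clean}, for this stratum, to $w_s$.

While one group is erased, every unit with nonzero outgoing weight keeps its
function. So the run changes affinely, and it does not change for the constant
group. Hence $\run(w_s)$ is within distance $L$ of $\run(\bar w_s)$. In
$\bar w_s$, only the units of $I_0$ can be live. Their functions do not depend on
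$s$, and their outgoing weights are affine in $s$. So $\run(\bar w_s)$ traces one
segment in $\R$. Altogether the runs of $w_0$ and $w_1$ are within distance
$2L+1$.

(ii) Make the parameter clean, using at most $L+1$ segments. Then \emph{centre}
it along one more segment. That is, with $o_l=d_1+\dots+d_l$ and $t$ increasing
from $0$ to $1$, replace $d_l$ by $(1-t)d_l$ for $l<L$, replace $d_L$ by
$d_L+t\,o_{L-1}$, and replace $c_u$ by $c_u+t\,b_u\cdot o_{l-1}$ for each unit
$u$ of block $l$. This changes neither the function of any unit nor the output.
The $l$th branch is now
\begin{equation}\label{eq:branch}
y\mapsto\sum_k(A^l_k-A^{l-1}_k)\tanh(\beta_k\cdot y+\gamma_k),
\end{equation}
with $\delta$ added when $l=L$. This depends only on the run. Apply
\ref{fact:shallow} to all branches at once.

(iii) The same argument joins $w$ to $\net(A)$ when $h>r$. It takes at most
$(L+1)+1+7$ segments when $h\ge2r$. Since $\net$ is affine, the claims follow
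from (i).

(iv) Let $\rho$ be the retraction onto $\Fc$ followed by $\run$. Starting from
the retracted parameter, with $r$ blank units added to each block, perform four
moves. Centre the parameter. Give the new units the incoming weights and biases
$(\beta_k,\gamma_k)$. Interpolate their outgoing weights to $A^l_k-A^{l-1}_k$,
while interpolating the old outgoing weights to zero; by \eqref{eq:branch}, this
changes no branch. Finally, make the old units blank.

These moves depend continuously on the parameter, and their endpoint depends
only on its run $A$. So $\net(A)$ moves to the same endpoint. Following the first
homotopy by the reverse of the second proves the claim.
\end{proof}

\begin{remark}
By (iv), the homology of $\R$ is a direct summand of the homology of $\F$ at
every width $h\ge r$. The complementary summand is killed by adding $r$ units to
each block. In this sense the run space is exactly the topology that width
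cannot remove. With one block it is a single point, which is why spare units
connect the shallow class.
\end{remark}

\begin{theorem}\label{thm:generic}
Let $L\ge2$ and $p\ge1$. For almost every $w\in\W_{L,p}$ and every $h>p$, the
class $\F_{L,h}[f_w]$ is path-connected if and only if $\min(n,h)<2p$.
\end{theorem}

\begin{proof}
Let $V_l$ be the span of the incoming weights of block $l$. Almost every $w$ has
the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all units $j,k$, including $j=k$, we have $b_j\cdot a_k\neq0$. No two
units of a block have equal or opposite pairs $(b,c)$.
\item If $n\ge2p$, the incoming weights of the first two blocks are linearly
independent.
\item If $n<2p$, then for each $l<L$ some unit $k$ of block $l$ has $a_k$ not
orthogonal to $V_l\cap V_{l+1}$. (This intersection is nonzero by a dimension
count.)
\end{enumerate}
Negate units as necessary so that each computes a feature. By (a) and induction,
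the parents of a unit's feature are exactly the features of the earlier blocks,
and all $Lp$ features are distinct. So they form the circuit, with
$\alpha_k=a_k$ and $\beta_k=b_k$. Call the block of $w$ that computes a feature
its \emph{level}. Then $\mu_{jk}=b_j\cdot a_k$ if $k$ has lower level than $j$,
and $\mu_{jk}=0$ otherwise.

Suppose that $\min(n,h)<2p$, and consider the run of any parameter in the class.
After feature $k$ fires for the last time, its column is $a_k$. By (a), no
feature of the same or lower level is available from then on. So the features of
level $l$ all fire for the last time in one step $t_l$, and
$t_1\le\dots\le t_L\le L$.

If $t_l=t_{l+1}$, then $2p$ features fire in that step, so $h\ge2p$ and hence
$n<2p$. Both levels are available in the preceding state $A$. For $k$ of level
$l$, this gives $A_k\perp V_l$ and $A_k-a_k\perp V_{l+1}$, contradicting (c).
Therefore $t_l=l$ for all $l$. A feature cannot fire until its parents have
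fired, so a feature of level $l$ fires only in step $l$. The run is thus
$\run(w)$, and the class is connected by Theorem~\ref{thm:compare}(ii).

Now suppose that $n,h\ge2p$. By (b), for each $k$ of level $1$ there is a vector
$\hat a_k$ with $\hat a_k\perp V_1$ and $\hat a_k-a_k\perp V_2$. In $\run(w)$,
replace each such column $A^1_k=a_k$ by $\hat a_k$. Levels $1$ and $2$ are both
available in the new state. So the result is a run, and it fires at most $2p$
features in each step. The construction in Theorem~\ref{thm:class}(ii) gives a
parameter in the class with this run.

Fix $k$ of level $1$. On $\R$, the continuous function $b_k\cdot A^1_k$ takes
only the values $0$ and $b_k\cdot a_k$, because if it is nonzero then $k$ never
fires again. Our two runs give different values. By
Theorem~\ref{thm:compare}(i), the class is disconnected.
\end{proof}

So two blocks already allow several components. Each of them, however, is simple.

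\begin{theorem}\label{thm:two}
Every component of $\R_2[f]$ is contractible and has diameter at most $2r+1$. For
$h>r$, it can be decided in polynomial time whether two rational parameters of
$\F_{2,h}[f]$ lie in one component.
\end{theorem}

\begin{proof}
Identify a run with its middle state $A$, and let
$N(A)=\{k\mid A_k\ne\alpha_k\}$. The conditions on $A$ are that $A_k=0$ for each
feature with a parent, and that each $k\in N(A)$ is available in $A$.

Draw an arrow $j\to k$ when $\beta_k\cdot\alpha_j\ne\mu_{kj}$, allowing loops. If
$j\to k$ and $k\in N(A)$, then $j\in N(A)$. Let $Z$ consist of the features that
lie on a directed cycle, together with those that have a parent and satisfy
$\alpha_k\ne0$.

We claim that $N(A)\cap Z$ is locally constant. Features of the second kind
always lie in $N(A)$. Suppose that $j\to k$ is an arrow of a cycle. If
$j\in N(A)$, then the whole cycle lies in $N(A)$, so $\beta_k\cdot A_j=\mu_{kj}$.
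Otherwise $\beta_k\cdot A_j=\beta_k\cdot\alpha_j$, which is a different number.
This proves the claim.

Consider the set $Q$ of runs with a given value of $N(A)\cap Z$. Let $N_0$
consist of the features with a directed path, possibly trivial, to that set. Then
$N_0\subseteq N(A)$ on $Q$. The features outside $N_0\cup Z$ induce an acyclic
graph. Process them so that $k$ comes before $j$ whenever $j\to k$, and at $j$'s
turn interpolate $A_j$ to $\alpha_j$.

This move is trivial unless $j\in N(A)$, in which case $j$ has no parent and is
available. There is no arrow from $j$ to a feature $k$ that is still in $N(A)$.
Indeed, such a $k$ cannot be $j$, since $j\notin Z$. It cannot lie in $N_0$,
since $j\notin N_0$, and so it cannot lie in $Z$ either. It would therefore
already have been processed. So the move keeps every feature of $N(A)$ available.

After at most $r$ moves, the run lies in the affine subspace on which
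$A_k=\alpha_k$ for $k\notin N_0$, every feature of $N_0$ is available, and
$A_k=0$ for each feature with a parent. This subspace consists of runs and is
connected, so it lies in $Q$. The moves are continuous in $A$. Hence $Q$ is a
contractible component of diameter at most $2r+1$.

By Theorem~\ref{thm:compare}(iii), two parameters are connected exactly when
their runs give the same set $N(A)\cap Z$. Algorithm~\ref{algo:canon} computes
the circuit and the runs.
\end{proof}

A third block removes every restriction.

\begin{theorem}\label{thm:three}
Allow the dimension $n$ to vary.
\begin{enumerate}[label=(\roman*)]
\item For every non-empty finite simplicial complex $K$, there is a function $f$
such that $\R_3[f]$ is homotopy equivalent to $K$. Hence $K$ is a homotopy
retract of $\F_{3,h}[f]$ for every $h\ge r$.
\item For every $m\ge3$, there is a function $f$ with $n,r=O(m)$ such that, for
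every $h>r$, the class $\F_{3,h}[f]$ is path-connected and has diameter at least
$(2^m-1)/7$.
\item Deciding whether two functionally equivalent rational parameters lie in one
component of their class is PSPACE-complete. It remains so for three blocks, with
$99\%$ of the units of each block blank.
\item Deciding whether a rational parameter with four blocks is functionally
equivalent to some parameter with three blocks, of any width, is NP-complete.
\end{enumerate}
\end{theorem}

All four parts come from one construction. Take finitely many affine equations
$\psi_v\cdot y=q_v$ on $\Reals^m$, indexed by a non-empty set $V$ and partitioned
into non-empty \emph{clauses}. Let
\[
X=\{y\in\Reals^m\mid y\text{ satisfies at least one equation of each clause}\}.
\]
The idea is to let the first block write a guess $y$ to the stream. Each equation
has a feature that fires in the second block, which requires the equation to
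hold, or else in the third. The features of one clause are prevented from all
firing in the third block.

\begin{lemma}\label{lem:encode}
There is a function $f$ with $n=m+|V|+3$ and $r\le3|V|+2$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\R_4[f]$ is non-empty;
\item $\R_3[f]$ is homotopy equivalent to $X$, and some linear map $\pi$ sends
$\R_3[f]$ onto $X$ and induces a bijection on components.
\end{enumerate}
For rational equations, one can compute in polynomial time the circuit, a run of
length four, and a run in $\pi^{-1}(y)$ for any given rational $y\in X$.
\end{lemma}

\begin{proof}
Give the stream coordinates
$(\xi,\eta,z,y,\omega)\in\Reals\times\Reals\times\Reals^V\times\Reals^m\times\Reals$,
and let $e_\eta,e_\omega$ be the corresponding basis vectors. Fix
$M>\max_v|q_v|$. Define the following features, for $v\in V$ and clauses $C$:
\begin{align*}
S&=\tanh\xi,\\
E_v&=\tanh(z_v+MS),\\
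O_v&=\tanh\bigl(z_v+\psi_v\cdot y+1+(q_v+M)S\bigr),\\
T_0&=\tanh\Bigl(\eta+\sum_{v\in V}E_v\Bigr),\\
T_C&=\tanh\Bigl(\eta+\sum_{v\in C}(z_v+\psi_v\cdot y)
 +\Bigl(1+\sum_{v\in C}(q_v+M)\Bigr)S+\sum_{v\in V}E_v\Bigr).
\end{align*}
Their signatures are distinct, so they form the circuit of
\[
f(x)=x+e_\eta\sum_vE_v+e_\omega\Bigl(\sum_vO_v+T_0+\sum_CT_C\Bigr).
\]

Availability is a separate condition on each column. For $k\ne S$, we have
$\mu_{jk}=\beta_j\cdot\alpha_k$ for all $j$. So the column $A_k=\alpha_k$
obstructs no feature. When $k$ is an $O$- or $T$-feature, neither does any
multiple of $e_\omega$. For the remaining column, write
$A_S=(\xi,\eta,z,y,\omega)$ and $\Delta_v=z_v+\psi_v\cdot y-q_v-M$. The
conditions on this column are
\begin{equation}\label{eq:switch}
S:\ \xi=0,\qquad E_v:\ z_v=M,\qquad O_v:\ \Delta_v=0,\qquad T_0:\ \eta=0,\qquad
T_C:\ \eta+\sum_{v\in C}\Delta_v=1.
\end{equation}

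For (i), let $S$ fire as needed, keeping $\xi=\eta=0$. Choose $A^1_S$ with all
$z_v=M$, choose $A^2_S$ with all $\Delta_v=0$, and choose $A^3_S$ with
$\sum_{v\in C}\Delta_v=1$ for every clause. The $E$-features write their final
columns in step~2, the $O$-features in step~3, and the $T$-features in step~4.

For (ii), consider a run of length three. Only $S$ has no parent, so only $S$
fires in step~1. The $T$-features have every $E_v$ as a parent. So every $E_v$
fires in step~2, and the $T$-features fire in step~3 and no earlier. Moreover,
$A_S$ has $\xi=0$ throughout, since otherwise $S$ could never return to
$\alpha_S=0$.

By \eqref{eq:switch}, $A^1_S$ has all $z_v=M$, and $A^2_S$ has $\eta=0$ and
$\sum_{v\in C}\Delta_v=1$ for every clause $C$. So each clause contains some $v$
for which $O_v$ is unavailable in $A^2$. This $O_v$ must fire in step~2, which
means that the $y$-part of $A^1_S$ satisfies equation $v$. Let $\pi(A)$ be this
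$y$-part. We have shown that $\pi(A)\in X$.

For a set $U\subseteq V$ that meets every clause, let $X_U$ be the affine
subspace on which the equations in $U$ hold. These subspaces cover $X$, and
$X_U\cap X_{U'}=X_{U\cup U'}$. Choose a vector $B_U$ with $\xi=\eta=0$, with
$\Delta_v=0$ for $v\notin U$, and with $\sum_{v\in C}\Delta_v=1$ for every
clause. This is possible because $z$ is unconstrained and $U$ meets every clause.

For $y\in X_U$, define a \emph{standard run} as follows. Its column $A^1_S$ has
the given $y$-part, all $z_v=M$, and $\xi=\eta=\omega=0$. Its column $A^2_S$ is
$B_U$. The $E$-features and the $O_v$ with $v\in U$ write their final columns in
step~2. The other $O$-features and the $T$-features do so in step~3. By
\eqref{eq:switch} this is a run, and $\pi$ maps it to $y$.

Suppose that $X_U$ is non-empty. We contract $\pi^{-1}(X_U)$ by four linear
interpolations. Throughout, $S$, the $E$-features and the $O_v$ with $v\in U$ are
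available in $A^1$, and so may fire in step~2.
\begin{enumerate}
\item Move $A^2_k$ to $\alpha_k$ for the $E$-features and for the $O_v$ with
$v\in U$. For the other $O$-features, move $A^2_k$ to its projection on
$e_\omega$. The target columns obstruct no feature, so each feature available in
$A^2$ stays available. No new feature fires in step~3, and no new $O_v$ with
$v\notin U$ fires in step~2.
\item Now only $S$, the $T$-features and some $O_v$ with $v\notin U$ fire in
step~3, and availability in $A^2$ depends only on $A^2_S$. Move $A^2_S$ to $B_U$.
These features are available at both ends, and hence throughout.
\item Every $O_v$ with $v\notin U$ is now available in $A^2$. Move their columns
in $A^2$ to zero.
\item Now only $S$, the $E$-features and the $O_v$ with $v\in U$ fire in step~2.
Move $A^1_S$ to its value in the standard run of one fixed point of $X_U$.
\end{enumerate}
Each move is continuous in the starting run and stays in $\pi^{-1}(X_U)$. The
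final run is always the same.

Thus $X$ and $\R_3[f]$ are covered by the sets $X_U$ and $\pi^{-1}(X_U)$
respectively. Each of these sets is a finite union of affine subspaces. The two
covers have the same nerve, and all their non-empty intersections are
contractible. Part (ii) follows by \ref{fact:topology}. All of the runs
constructed are explicit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(i) Let $K$ have vertices $1,\dots,m$. Take the clause $\{\sum_iy_i=1\}$ and, for
each non-face $\sigma$, the clause $\{y_i=0\mid i\in\sigma\}$. Then $X$ is the
union of the affine spans of the faces of $K$, in its standard realisation. These
spans have the same nerve as the faces, so $X\simeq K$ by \ref{fact:topology}.
Apply Lemma~\ref{lem:encode} and Theorem~\ref{thm:compare}(iv).

(ii) Use $2m$ variables $y_1,\dots,y_m,u_1,\dots,u_m$, and the following $O(m)$
clauses, for each $i$ for which the indices are positive:
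\begin{align*}
&u_i=1\ \text{ or }\ y_i=0;
&&y_i=0\ \text{ or }\ y_i=1\ \text{ or }\ y_{i-1}=1;\\
&u_i=1\ \text{ or }\ u_{i-1}=0;
&&y_i=0\ \text{ or }\ y_i=1\ \text{ or }\ u_{i-2}=0.
\end{align*}
On $X$, the equation $u_i=0$ forces $y_1=\dots=y_i=0$. So if $i\geq2$ and
$y_i\notin\{0,1\}$, then $(y_1,\dots,y_{i-1})=(0,\dots,0,1)$. In particular, at
most one $y_i$ lies outside $\{0,1\}$.

It follows that $y$ lies on the line through an edge of the cube $\{0,1\}^m$ that
flips either the first bit or the bit just after the first $1$. These edges form
the reflected Gray code, a path with $2^m-1$ edges through all vertices of the
cube. Their lines meet only at vertices of the cube, and a segment in their union
lies in one line. So any polygonal path in $X$ between points over the two ends
of the Gray code has at least $2^m-1$ segments.

The set $X$ is connected. From any point, slide the non-Boolean $y_i$, if there
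is one, to $1$. Then slide $u_m,\dots,u_1$ to $1$, in that order. To cross an
edge of the Gray code in direction $i$, slide $u_1,\dots,u_{i-2}$ to $0$ in that
order, slide $y_i$, and restore the $u_j$ in reverse order.

By Lemma~\ref{lem:encode}, $\R_3[f]$ is connected. Since $\pi$ is linear and
onto, its diameter is at least $2^m-1$. Apply parts (i) and (iii) of
Theorem~\ref{thm:compare}, with $2L+1=7$.

(iii) Given a 3-CNF formula, delete its tautological clauses. Replace each
positive literal by $y_i=1$ and each negative literal by $y_i=0$. Each non-empty
$X_U$ fixes some coordinates to Boolean values, so its Boolean points form a
non-empty subcube of satisfying assignments. Conversely, a cube edge between two
satisfying assignments lies in $X$, because no clause contains both literals of
one variable. Hence two satisfying assignments are connected in $X$ exactly when
they are connected by single-bit flips.

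Choose runs over the two assignments, and apply $\net$ with $h=100r$. By
Lemma~\ref{lem:encode} and Theorem~\ref{thm:compare}(iii), this is a
polynomial-time reduction from the problem in \ref{fact:pspace}.

For membership in PSPACE, at any depth and width, use Algorithm~\ref{algo:canon}
to find the circuit and the traces of the two cleaned parameters. By
Theorem~\ref{thm:class}, the parameters are connected exactly when these traces
are joined by a chain in which consecutive subspaces $C_\tau$ intersect. Each
intersection is a rational linear system of polynomial size. So the chain can be
guessed one trace at a time in polynomial space, and Savitch's theorem applies.

(iv) Encode a 3-CNF formula in the same way. Applying $\net$ to the run of length
four gives a rational parameter with four blocks. By Theorem~\ref{thm:class}(ii)
and Lemma~\ref{lem:encode}, an equivalent parameter with three blocks exists
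exactly when $X$ is non-empty, that is, when the formula is satisfiable. For
membership in NP, note that width $\max(r,1)$ suffices whenever any width does.
Guess a trace at that width and check that $C_\tau$ is non-empty.
\end{proof}

\begin{remark}
The exponential growth in (ii) is of the right order. A component of $\R_3[f]$
has diameter at most $2^{3r}$, since a shortest path uses each of its affine
subspaces at most once. So for $h\ge2r$, each component of $\F_{3,h}[f]$ has
diameter at most $2^{3r}+24$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Our results separate three kinds of redundancy in a residual network.
\begin{itemize}
\item A network may compute features that lie outside its circuit. These can
always be removed, and they do not affect the homotopy type of the class.
\item Within a block, units may be permuted, negated, split or left unused. This
is the redundancy of a single hidden layer, and spare units connect the choices.
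\item Across blocks, the same features may be written according to different
runs. Spare units can make more runs feasible, but they never connect two
components of the run space.
\end{itemize}

\paragraph{Other architectures.}
We have used the linear independence of features, the absence of normalisation,
and the fact that the whole stream is observed. An output projection or a
different activation may introduce further equivalences, and normalisation may
remove some of those found here. We make no claims about these variants. Our
three-block constructions also let the dimension grow with the instance. It
remains open whether the same phenomena occur in a fixed dimension as the depth
grows.

\paragraph{Loss landscapes.}
Suppose that a student in $\W_{L,h}$ is trained with population squared loss on a
teacher $f$ that it can represent, and that the support of the input distribution
contains an open set. By analyticity, the set of global minima is exactly
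$\F_{L,h}[f]$. Theorem~\ref{thm:generic} then shows that this set is disconnected
for almost every teacher with at least two blocks of $p\le n/2$ units, whenever
the student has the same depth and at least twice the width. By
Theorem~\ref{thm:three}, even a connected set of global minima need not contain
short polygonal paths, however many units are spare.

These statements concern exact equivalence. They give no lower bound on the loss
barrier between components, which may shrink as the width grows. Estimating that
barrier, and finding out which runs are selected by training, are natural next
questions.

\section{Conclusion}
\label{sec:conclusion}

The function of a residual hyperbolic tangent network determines a circuit of
features. The ways of running that circuit determine the topology that survives
in its functional equivalence class at large width. With one block there is one
run, and spare units connect the class. With two blocks the run space is a
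disjoint union of contractible pieces. With three blocks, in sufficiently high
dimension, it can have any finite homotopy type. Redundancy alone therefore does
not guarantee that equivalent residual networks are connected.

\end{document}
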